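# Provably Optimal Neural Active Learning Requires More Than Perplexing Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural active learning (NAL) is commonly explained by one principle: label the samples whose features have not been learned yet. We compare this principle with the best possible choice of labels. The learner is a two-layer ReLU CNN, retrained by gradient descent after every query, on high-dimensional feature-noise data with any number of nonnegatively correlated features. We determine the error exponents of random, uncertainty and diversity sampling, and of the best subset in hindsight, up to absolute constants. Uncertainty and diversity sampling are governed by the margin of the features, whereas the optimum is governed by the value of a zero-sum game. As a result, both criteria can need nearly the square of the optimal number of labels, and both can drive an accurate network back to constant error. We then give a querying algorithm that is optimal on every instance of the model and uses only confidence rankings. It attains the optimal exponent up to a constant. At every error level, it is within a constant factor of the best subset in hindsight after a polylogarithmic increase of the budget.

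## 1 Introduction

An active learner chooses which samples of an unlabeled pool to label and train on. For neural networks, the usual choices are the samples with the lowest confidence, or those whose representations lie farthest from the labeled set. Bu et al. (2024) gave these two criteria a common explanation. For a common strong feature and an orthogonal rare weak feature, they showed that one round of either criterion selects *perplexing samples*, whose feature the network has yet to learn, and thereby beats random sampling.

Beating random sampling does not show that the labels were well spent. Orthogonality also removes a difficulty, because it makes each sample useful only for its own feature. When features overlap, the sample that most needs help may differ from the sample that helps most.

> **Essential Questions**
>
> 1. What is the smallest test error that any choice of $n$ training samples can give, and do the two criteria reach it?
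> 2. Can an active learner reach it without knowing the features or the labels in advance?

### 1.1 Our Contribution

We answer both questions for the network of Bu et al., with fully sequential queries and an arbitrary dictionary of nonnegatively correlated features. Let $G$ be the Gram matrix of the features, $p$ their frequencies and $d$ the dimension. With $q$ ranging over probability vectors, define

$$
\kappa_{\rm rand}=\min_k (Gp)_k,\qquad
\kappa_{\rm perp}=\min_q q^\top Gq,\qquad
\kappa_\star=\max_q\min_k (Gq)_k. \tag{1}
$$

- **The limit of selection.** We bound the test error from both sides for all small subsets of the pool at once. The best subset of size $n$ has error $\exp(-\Theta(n\kappa_\star^2/d))$, once this exponent exceeds a polylogarithmic threshold.

- **The cost of perplexing samples.** Uncertainty and diversity sampling obey the same law with $\kappa_{\rm perp}$, and random sampling obeys it with $\kappa_{\rm rand}$. The two criteria are thus optimal for orthogonal features. In general they can be quadratically worse than the optimum, and even than random sampling.

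- **An instance-optimal algorithm.** *Reciprocal Sampling* attains the exponent given by $\kappa_\star$. It also satisfies an oracle inequality against the best subset in hindsight. It needs no knowledge of $G$ or $p$.

> **Reciprocal Sampling**
>
> Train a second network on the samples that perplex the first. Give the first network the sample on which the second is *most* confident.

### 1.2 Related Work

**Neural Active Learning.** The closest work is Bu et al. (2024), who leave multiple rounds for future work. Zhu and Nowak (2022) obtain nonparametric guarantees for NAL with optimization oracles. For linear models, Cui and Lu (2026) give asymptotics for iterated empirical risk minimization. Țifrea et al. (2023) prove that two-stage margin sampling can lose to passive learning for high-dimensional linear classifiers. Their mechanism, that points near the boundary carry little signal, also drives our separation. They ask for algorithms that provably beat passive learning in high dimension with few labels. Theorem 3.4 gives a near-optimal one in the feature-noise model.

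**Data Selection.** Sorscher et al. (2022) and Hacohen et al. (2022) show that easy samples can be preferable at small budgets. Hanneke et al. (2025) study the best subset for a fixed learner, and Inane et al. (2026) prove general obstacles to competing with it. Exchanging the roles of training and validation samples is an idea of Ko et al. (2024) and Jain et al. (2025), who use it to estimate influence. Our algorithm combines it with greedy covering (Wolsey, 1982) and boosting (Freund and Schapire, 1997). We know of no earlier guarantee that an active learner matches the best subset for a network trained by gradient descent.

**Feature Learning in Learning Theory.** We use the signal-noise decomposition of Cao et al. (2022) and the loss-balancing argument of Chatterji and Long (2021) and Kou et al. (2023). Those analyses concern independent training samples. Ours must hold for training sets chosen after the noise and the initialization have been seen.

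## 2 Problem Settings

**Notations.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is the Euclidean or operator norm. We normalize the noise variance to one.

### 2.1 Data Distribution

**Definition 2.1.** Fix nonzero features $\mu_1,\dots,\mu_K\in\mathbb R^d$ with $G_{kl}=\langle\mu_k,\mu_l\rangle\ge0$, a probability vector $p$ with smallest entry $p_{\min}>0$, and $\tau\in[0,1]$. Draw independently a uniform label $y\in\{\pm1\}$, an index $k\sim p$, and $\zeta,\xi\sim N(0,\mathbf I_d)$. The sample $x=(x^1,x^2)$ has two patches.

- **Feature Patch.** $x^1=y\mu_k+\tau\zeta$.
- **Noise Patch.** $x^2=\xi$.

We call $(k,y)$ the *type* of $x$.

The linearly separable model of Bu et al. is the case $K=2$, $G_{12}=0$, $\tau=0$. Definition 2.1 also allows noisy features and arbitrary nonnegative combinations of orthogonal patterns. By convex duality, $\kappa_{\rm perp}$ is the square of the margin $\max_{\|w\|\le1}\min_k\langle w,\mu_k\rangle$.

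### 2.2 Querying Algorithms

**Neural Setting.** With $\sigma(z)=\max\{z,0\}$ and $\sigma'(0)=1$, the network is

$$
f(x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big[\sigma(\langle w_{j,r},x^1\rangle)+\sigma(\langle w_{j,r},x^2\rangle)\big].
$$

Its representation $Z(x)\in\mathbb R^m$ has entries $Z_r(x)=\sum_j[\sigma(\langle w_{j,r},x^1\rangle)+\sigma(\langle w_{j,r},x^2\rangle)]$.

**Training Setting.** The initial weights $w^0_{j,r}\sim N(0,\sigma_0^2\mathbf I_d)$ are drawn independently, once. For a labeled set $S$, let $f_S$ be the network after $T$ steps of gradient descent from these weights, with step size $\eta$, on the average logistic loss over $S$. Put $f_\emptyset=0$.

**Querying Setting.** The pool $\mathcal P$ has $N$ independent samples, with $N$ even, and the label budget is $n$. Ties are broken by pool index.

- **Random Sampling** labels the first $n$ samples.
- **Uncertainty Sampling** labels the first $n_0$ samples, where $1\le n_0\le n^{3/4}$. It then repeatedly trains on the labeled set $S$ and adds the unlabeled $x$ minimizing $|f_S(x)|$, until $|S|=n$.
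- **Diversity Sampling** does the same but maximizes $\|Z(x)-\bar Z\|$, where $\bar Z$ is the mean of $Z$ over $S$.
- **Reciprocal Sampling** is Algorithm 1. It uses at most $2Js\le n$ labels.

> **Algorithm 1: Reciprocal Sampling**
>
> Split $\mathcal P$ into halves $\mathcal Q$ and $\mathcal C$. Set $J=\lceil3\log N\rceil$ and $s=\lfloor n/(2J)\rfloor$. Give every sample of $\mathcal Q$ weight 1. Perform $J$ stages:
>
> 1. Draw $s$ *probes* independently from $\mathcal Q$ in proportion to weight, and label them. Call this set $V$. Set $B=\emptyset$.
> 2. Repeat $s$ times: let $U$ be the $\lfloor|V|/2\rfloor$ probes with the **smallest** $|f_B|$; label the unlabeled sample of $\mathcal C$ with the **largest** $|f_U|$, and add it to $B$.
> 3. Sort $\mathcal Q$ by decreasing $|f_B|$. Halve the weights in the shortest prefix that carries at least a quarter of the total weight.
>
> Return $f_S$, where $S$ is the set of all labeled samples.

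**Testing Setting.** For a fresh sample $(x,y)$, define

$$
\operatorname{err}(S)=\mathbb P\big(yf_S(x)\le0\big),\qquad
\operatorname{OPT}(n)=\min_{S\subseteq\mathcal P,\ 1\le|S|\le n}\operatorname{err}(S).
$$

The minimizing subset may depend on every label, on the distribution and on the initialization.

## 3 Theoretical Results

Let $\tilde n$ be the largest budget considered, let $\delta\in(0,1)$, and put $L=\log(mNT)$.

**Condition 3.1.** For a sufficiently large absolute constant $C_0$:

1. $d\ge C_0\tilde n^2L^6$ and $\max_k\|\mu_k\|^4\le d$.
2. $m\ge C_0L$ and $N\ge(C_0\tilde n/(\delta p_{\min}))^5$.
3. $0<\sigma_0\le1/(C_0d)$, $\ 0<\eta\le md^{-5/4}$ and $T\ge\tilde nm/(\eta d)$.

The requirement $d\gtrsim\tilde n^2$ is the overparameterization assumed by Bu et al. Compared with them, we use a larger pool, a smaller initialization and a smaller step size. We also cap the feature norms at the level where a constant number of samples suffices to learn a feature.

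All results below assume Condition 3.1. For any fixed $n\le\tilde n$ and $n_0$, they hold together with probability at least $1-\delta$.

Define the *coverage* of a type, and of a feature, by a set $S$ as

$$
h_S(k,y)=\sum_{i\in S:\,y_i=y}G_{k_ik},\qquad h_S(k)=h_S(k,1)+h_S(k,-1).
$$

We write $h_S(x)$ for the coverage of the type of $x$.

**Proposition 3.2 (Every Training Set).** Every $S\subseteq\mathcal P$ with $1\le|S|\le\tilde n$ has final training loss at most $15|S|m/(\eta dT)$, and

$$
\frac15\sum_kp_k\exp\Big(-\frac{C\,h_S(k)^2}{|S|d}\Big)\ \le\ \operatorname{err}(S)\ \le\ \sum_{k,y}p_k\exp\Big(-\frac{c\,h_S(k,y)^2}{|S|d}\Big).
$$

In particular, choosing samples with favorable noise can change only the constants.

**Theorem 3.3 (Error Exponents).** Assign $\kappa$ to each algorithm as follows, and put $\beta=n\kappa^2/d$.

| Algorithm | $\kappa$ |
|---|---|
| Random Sampling | $\kappa_{\rm rand}$ |
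| Uncertainty Sampling, Diversity Sampling | $\kappa_{\rm perp}$ |
| Reciprocal Sampling | $\kappa_\star$ |

The final labeled set $S$ of each algorithm satisfies:

1. $\operatorname{err}(S)\ge e^{-C(\beta+L)}$. With $\kappa=\kappa_\star$, this lower bound also holds for $\operatorname{OPT}(n)$.
2. $\operatorname{err}(S)\le e^{-c\beta}$ if $\beta\ge CL$. For Reciprocal Sampling we require $\beta\ge CL^2$.
3. For Uncertainty and Diversity Sampling, $\operatorname{err}(S)\ge p_{\min}/6$ if $\beta\le c/L$.

These exponents describe budgets at which every feature can be learned. At smaller budgets the best subset gives up on some features. Our main theorem covers that case as well.

**Theorem 3.4 (Instance Optimality).** For every integer $1\le n'\le n/(CL^3)$, the set $S$ labeled by Reciprocal Sampling with budget $n$ satisfies

$$
\operatorname{err}(S)\le C\cdot\operatorname{OPT}(n').
$$

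The constants do not depend on the number, strengths, correlations or frequencies of the features.

**Corollary 3.5 (Label Complexity).** Let $\log(1/\varepsilon)\ge CL^2$. Within budgets at most $\tilde n$, each algorithm needs $\Theta(d\log(1/\varepsilon)/\kappa^2)$ labels to reach error $\varepsilon$. No choice of subset improves on Reciprocal Sampling by more than a constant factor. Moreover,

$$
\frac d{\kappa_\star^2}\ \le\ \frac d{\kappa_{\rm perp}^2}\ \le\ \Big(\frac d{\kappa_\star^2}\Big)^2. \tag{2}
$$

Section 5 shows that both ends of (2) are attained up to constants.

## 4 Proof Sketch

There are three difficulties. The training set depends on the noise. The pool is reused in every round. Finally, confidence reveals coverage only up to a constant factor, which may change at each retraining. Full proofs are in Appendix A.

### 4.1 Feature Learning and Noise Memorization Analysis

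Noise memorization keeps all loss derivatives comparable. Each training sample therefore adds a comparable amount of its feature to the filters. A filter can still lose a patch of its own class, or activate on a patch of the other class. We bound both effects by summation by parts, in a seminorm that is monotone because $G$ has nonnegative entries. Up to a common scale, the output on $x$ is then a signal of order $h_S(x)$ plus noise of order $\sqrt{|S|d}$.

### 4.2 Order-dependent Sampling (Querying) Analysis

Deleting a candidate does not change a run until that candidate would have been selected. Its noise can therefore be treated as fresh. Probes do influence the run, so we control them by a union bound over all query sequences. It follows that ranking by confidence, or by feature distance, is approximately ranking by coverage.

### 4.3 Label Complexity-based Test Error Analysis

A perplexing query has small inner product with the sum of the features already labeled in its class. As in the perceptron argument (Novikoff, 1962), this controls the norm of that sum and leads to $\kappa_{\rm perp}$.

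Reciprocal Sampling uses the identity

$$
h_U(x)=\sum_{x'\in U}h_{\{x\}}(x'). \tag{3}
$$

The left side is visible in the confidence of $f_U$ on $x$. The right side is the total coverage that labeling $x$ gives to $U$. Thus Step 2 is an approximate greedy covering step. Each stage covers a constant fraction of the weight, and reweighting spreads the coverage over all types.

## 5 Examples

We illustrate the theory by calculation, and report no simulations.

**Orthogonal features.** Here $\kappa_\star=\kappa_{\rm perp}=(\sum_k\|\mu_k\|^{-2})^{-1}$, so both criteria have the optimal exponent up to a constant. For two features with $\|\mu_2\|\le\|\mu_1\|$ and $p_2<1/2$, we have $\kappa_{\rm rand}=p_2\|\mu_2\|^2$. The saving over Random Sampling is $\Theta(p_2^{-2})$, which sharpens the factor $p_2^{-1}$ of Bu et al.

**Two features at $60^\circ$.** Fix $a\in(0,1/4)$. Take two equally likely features at angle $60^\circ$, with $\|\mu_1\|^4=d$ and $\|\mu_2\|^4=d^{1-2a}$. For large $d$ we have $G_{22}\le G_{12}\le G_{11}$. Hence $\kappa_{\rm perp}=G_{22}$, $\kappa_\star=G_{12}$ and $\kappa_{\rm rand}\ge G_{12}/2$, so

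$$
d/\kappa_\star^2=4d^a,\qquad d/\kappa_{\rm rand}^2\le16d^a,\qquad d/\kappa_{\rm perp}^2=d^{2a}.
$$

For fixed $\delta$, Condition 3.1 can be met with $\tilde n=\lceil d^{2a}\log^3d\rceil$ and $L=\Theta(\log d)$. Start either criterion from $n_0=\lceil d^a\log^2d\rceil$ random labels. By Theorem 3.3(2), the initial error is at most $e^{-c\log^2d}$. Now query up to $n=\lfloor d^{2a}/\log^2d\rfloor$ labels. By Theorem 3.3(3), the error has risen to **at least $1/12$**, although every added label is correct.

**Multi-view data.** Take $v$ orthogonal features of norm $b$ together with their sum, all equally likely. Then $\kappa_{\rm perp}=b^2/v$, $\kappa_{\rm rand}=2b^2/(v+1)$ and $\kappa_\star=b^2$. Reciprocal Sampling saves a factor $\Theta(v^2)$ over all three other algorithms.

## 6 Potential Extension and Implication for Practical NALs

**Potential Extension to Other Data.** The proofs use nonnegative correlations throughout. They do not cover XOR data, conflicting features, label noise, or budgets beyond $\sqrt d$. We do not know whether the factor $L^3$ in Theorem 3.4 can be removed.

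**Potential Extension to Other Learners.** Our optimality is among training subsets for the stated training procedure. The lower bounds do not apply to learners that also train on unlabeled or pseudo-labeled data.

**Practical Lessons.** In this model, low confidence correctly identifies where the network needs help. However, each label also adds memorized noise, and a confidently classified sample may supply much more of the missing signal at the same cost.

## 7 Conclusion

For two-layer ReLU CNNs on feature-noise data, the two standard criteria have the same error exponent up to constants, but it can be far from optimal. The optimum is set by the value of the game with payoff matrix $G$. Two networks exchanging their least and most confident samples attain it.

## A Proofs of Main Results

The constants $c,C$ do not depend on $C_0$. The symbol $\iota$ denotes a positive quantity that can be made arbitrarily small by increasing $C_0$. "With high probability" means with failure probability at most $C\delta/C_0$. We use a bounded number of such events, so they hold together with probability at least $1-\delta$.

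Put $R=d^{1/4}$. Condition 3.1 gives $K\le N$ and, for $n\le\tilde n$,

$$
e^{-L}\le\min\{\delta,p_{\min},1/\tilde n\}/C_0,\qquad RnL^{3/2}\le\iota\sqrt{nd}. \tag{4}
$$

### A.1 Preliminary Lemmas

Fix $S\subseteq\mathcal P$. In Sections A.1–A.3 we write $n=|S|$, with $1\le n\le\tilde n$.

Let $X$ be the $d\times2n$ matrix with columns $y_ix_i^1$ and $y_ix_i^2$, indexed by the patches $z$ of $S$. Write $X=M+\Xi\Lambda$, where:

- $M$ has the corresponding columns $\mu_{k_i}$ and $0$;
- $\Xi$ has the columns $y_i\zeta_i$ and $y_i\xi_i$;
- $\Lambda$ is diagonal with entries $\tau$ and $1$.

Let $\Pi$ be the orthogonal projection onto the column space of $M$. For a patch $z$ of a sample with label $y$, let $I(z)=\{r:\langle w^0_{y,r},z\rangle\ge0\}$.

**Lemma A.1.** With high probability:

(a) For every $S$, $\|\Xi^\top\Xi-d\mathbf I\|\le C\sqrt{ndL}$ and $\|\Pi\Xi\|\le C\sqrt{nL}$.

(b) Every noise vector in the pool has inner product at most $CR\sqrt L$ in absolute value with every feature.

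(c) $\|w^0_{j,r}\|\le2\sigma_0\sqrt d$, and $|\langle w^0_{j,r},v\rangle|\le C\sigma_0\sqrt L\|v\|$ for every feature or pool patch $v$.

(d) $|I(z)|\ge m/3$ for every pool patch. Also $|I(z)\cap I(z')|\ge m/5$ for every noise patch $z$ and feature patch $z'$.

(e) Each half of the pool contains between $Np_k/8$ and $Np_k/2$ samples of each type $(k,y)$.

*Proof.* For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Condition on the types. Then $\Xi$ is standard Gaussian, and $\Pi$ is fixed with rank at most $n$. Taking $t=C\sqrt{nL}$ and a union bound over the at most $N^n$ subsets of each size $n$ gives (a).

Gaussian tail bounds give (b) and (c). They also show that the cosine between any noise patch and any feature patch is $O(\sqrt{L/d})$ in absolute value. Given such a pool, each $r$ independently lies in $I(z)$ with probability $1/2$, and in $I(z)\cap I(z')$ with probability at least $0.24$. Chernoff bounds give (d) and (e). ∎

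Define

$$
\widehat\Gamma=X^\top X,\qquad \Gamma=M^\top M+d\Lambda^2,\qquad E=\widehat\Gamma-\Gamma,\qquad \|v\|_\Gamma^2=v^\top\Gamma v.
$$

The matrix $\Gamma$ is positive semidefinite with nonnegative entries. Hence $0\le v\le v'$ entrywise implies $\|v\|_\Gamma\le\|v'\|_\Gamma$.

**Lemma A.2.** For every $v\in\mathbb R^{2n}$,

$$
\|Ev\|\le C\sqrt{nL}\,\|v\|_\Gamma. \tag{5}
$$

Moreover, $\sum_{z'\ne z}|\widehat\Gamma_{zz'}|\le\iota d$ and $\widehat\Gamma_{zz}\le\min\{1.1d,4\Gamma_{zz}\}$. For noise patches $\widehat\Gamma_{zz}\ge0.9d$. Finally, $\|X\|^2\le2d$.

*Proof.* We have

$$
E=M^\top\Pi\Xi\Lambda+\Lambda(\Pi\Xi)^\top M+\Lambda(\Xi^\top\Xi-d\mathbf I)\Lambda.
$$

Both $\|Mv\|$ and $\sqrt d\|\Lambda v\|$ are at most $\|v\|_\Gamma$, and $\|M\|\le R\sqrt n\le\sqrt d$. Lemma A.1(a) now gives (5).

Applying (5) to subsets of size at most two gives $|E_{zz'}|\le C\sqrt{dL}$. The off-diagonal entries of $\Gamma$ are at most $\sqrt d$. This proves the row-sum bound and the bounds $1.1d$ and $0.9d$. The bound $4\Gamma_{zz}$ follows because every noise vector has squared norm at most $2d$. Gershgorin's theorem bounds $\|X\|^2$. ∎

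### A.2 Coefficient Ratio and Scale Analysis

Let $a_i^t$ be the margin $y_if(x_i)$ at step $t$. Put $\ell_i^t=1/(1+e^{a_i^t})$ and $\eta'=\eta/(nm)$.

Fix a filter $(j,r)$. Call a patch $z$ *active* at time $t$ if $\langle w_{j,r}^t,z\rangle\ge0$. Gradient descent gives

$$
jw_{j,r}^t=jw_{j,r}^0+X\rho^t,\qquad \rho^0=0,\qquad
\rho_z^{t+1}-\rho_z^t=\eta'\ell_i^t\,\mathbf 1\{z\text{ active at }t\},
$$

where $i$ is the sample containing $z$. Set

$$
\pi_z^t=jy_i\langle w_{j,r}^t,z\rangle=\pi_z^0+(\widehat\Gamma\rho^t)_z.
$$

Call $z$ *own* if $y_i=j$, and *opposite* otherwise. An own patch is active when $\pi_z\ge0$ and contributes $\max\{\pi_z,0\}/m$ to $a_i$. An opposite patch is active when $\pi_z\le0$ and contributes $\min\{\pi_z,0\}/m$.

Finally, let $\alpha_t=\eta'\max_i\ell_i^t$, $A_t=\sum_{t'<t}\alpha_{t'}$ and $A=A_T$.

**Lemma A.3.** For all $t$, an active patch has coefficient increment in $[e^{-6}\alpha_t,\alpha_t]$, and $\alpha_t$ is nonincreasing. An initially active own noise patch stays active and has $\pi_z^T\ge cAd$. Moreover $A\ge c/d$, and the training loss bound of Proposition 3.2 holds.

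*Proof.* We show by induction that $a_i^t\ge-1$, that $|a_i^t-a_{i'}^t|\le6$, and that initially active own noise patches remain active. This holds at $t=0$, since $|a_i^0|\le C\sigma_0\sqrt{dL}\le1$.

Assume it at time $t$. All ratios $\ell_i^t/\ell_{i'}^t$ are then at most $e^6$. By Lemma A.2,

$$
\pi_z^{t+1}-\pi_z^t=\eta'\ell_i^t\big(\widehat\Gamma_{zz}\mathbf 1\{z\text{ active}\}+e_z\big),\qquad |e_z|\le0.01d.
$$

An active own noise patch thus gains at least $0.89\eta'\ell_i^td$ and stays active.

The margin $a_i$ is $1/m$ times a sum of $4m$ nondecreasing 1-Lipschitz functions of such variables $\pi_z$. At least $m/3$ of these belong to active own noise patches. Therefore

$$
\tfrac14\eta'd\,\ell_i^t\le a_i^{t+1}-a_i^t\le5\eta'd\,\ell_i^t\le1. \tag{6}
$$

If $a_i^t-a_{i'}^t\ge5$, then $\ell_i^t/\ell_{i'}^t\le(1+e)e^{-5}<1/20$, so this gap does not grow. Otherwise it grows by at most 1. The induction is complete. Since all margins increase, $\alpha_t$ is nonincreasing.

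By (6), $a_i^t\le1+5dA$ for $t\le T$. So either $A>1/d$, or all margins stay at most 6 and $A\ge T\eta'/(1+e^6)\ge c/d$.

Finally, (6) and $a_i^t\ge-1$ give $e^{a_i^{t+1}}\ge e^{a_i^t}+\eta'd/15$. The loss of sample $i$ is at most $e^{-a_i^T}\le15/(\eta'dT)$. ∎

In particular, $\sigma_0\le\iota A$ and $\eta'\le CA/R$.

**Lemma A.4.** Fix a filter.

(a) Let $o^t$ be $\rho^t$ with its own-patch entries set to zero. Then $R\|o^T\|_\Gamma\le CA\sqrt{nd}$.

(b) Let $v$ be the indicator of the own patches that are active at time 0 and inactive at some time $t\le T$. Then $R\|v\|_\Gamma\le C\sqrt{nd}$.

*Proof.* (a) Write $\Delta o^t=o^{t+1}-o^t$, and similarly $\Delta\rho^t$. If $\Delta o_z^t>0$, then $\pi_z^t\le0$, so

$$
(\Gamma o^t)_z\le(\Gamma\rho^t)_z\le|\pi_z^0|-(E\rho^t)_z.
$$

Expanding $\|o^{t+1}\|_\Gamma^2$ and summing over $t$ gives

$$
\|o^T\|_\Gamma^2\le2\sum_zo_z^T|\pi_z^0|-2\sum_{t<T}\langle\Delta o^t,E\rho^t\rangle+\sum_{t<T}\|\Delta o^t\|_\Gamma^2.
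$$

We bound the three sums in turn.

- Since $|\pi_z^0|\le C\sigma_0\sqrt{L\Gamma_{zz}}$ and $\sum_z(o_z^T)^2\Gamma_{zz}\le\|o^T\|_\Gamma^2$, the first is at most $C\sigma_0\sqrt{nL}\|o^T\|_\Gamma$.
- The second equals $\sum_{t<T}\langle E(o^T-o^{t+1}),\Delta\rho^t\rangle$. By (5), monotonicity and $\|\Delta\rho^t\|\le\sqrt{2n}\,\alpha_t$, its absolute value is at most $CAn\sqrt L\|o^T\|_\Gamma$.
- The third is at most $\eta'\langle o^T,\Gamma\mathbf 1\rangle\le\eta'\sqrt{3nd}\,\|o^T\|_\Gamma$, since $\|\mathbf 1\|_\Gamma^2\le n^2\sqrt d+2nd$.

Thus $\|o^T\|_\Gamma\le CA(n\sqrt L+\sqrt{nd}/R)$, and (4) gives (a).

(b) For $z$ in the support of $v$, let $t_z\ge1$ be its first inactive time. Let $v^t$ indicate those $z$ with $t_z\ge t$, so that $v^1=v$ and $v^{T+1}=0$. Put $\bar\rho^t=\rho^t/A_t$ for $t\ge1$, and $\bar\rho^0=0$.

By Lemma A.3, $\bar\rho^t\ge e^{-6}v^t$. At $t=t_z$ we have $\pi_z^t<0\le\pi_z^0$, and so

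$$
e^{-6}(\Gamma v^t)_z\le-(E\bar\rho^t)_z.
$$

Sum this over $z$. Every pair of patches appears on the left in at least one order, which gives

$$
\frac{e^{-6}}2\|v\|_\Gamma^2\le-\sum_{t=1}^T\langle v^t-v^{t+1},E\bar\rho^t\rangle
=-\sum_{t=1}^T\langle Ev^t,\bar\rho^t-\bar\rho^{t-1}\rangle.
$$

The vector $\bar\rho^t$ is a convex combination of $\bar\rho^{t-1}$ and $\Delta\rho^{t-1}/\alpha_{t-1}$, both in $[0,1]^{2n}$. The second has weight $\alpha_{t-1}/A_t\le1/t$. Hence $\|\bar\rho^t-\bar\rho^{t-1}\|\le\sqrt{2n}/t$.

By (5) and monotonicity, $\|v\|_\Gamma\le Cn\sqrt L(1+\log T)\le CnL^{3/2}$. Now use (4). ∎

### A.3 Feature Learning and Noise Memorization Analysis

From now on $w_{j,r}=w_{j,r}^T$. Let $\gamma_{j,r,k}=j\langle w_{j,r},\mu_k\rangle$ and $\bar w=\frac1m\sum_{j,r}jw_{j,r}$.

**Lemma A.5.** We have $\|w_{j,r}\|\le3A\sqrt{nd}$ and $\|\bar w\|\ge cA\sqrt{nd}$. Moreover,

$$
-\iota\sqrt{nd}\ \le\ \gamma_{j,r,k}/A\ \le\ h_S(k)+\iota\sqrt{nd}, \tag{7}
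$$

$$
c\sum_{i:\,y_i=j,\ r\in I(x_i^1)}G_{k_ik}-C\sqrt{nd}\ \le\ \gamma_{j,r,k}/A\ \le\ h_S(k,j)+C\sqrt{nd}. \tag{8}
$$

*Proof.* The entries of $\rho^T$ lie in $[0,A]$, so $\|X\rho^T\|\le2A\sqrt{nd}$. The initial weights have norm at most $\iota A\sqrt d$. This proves the first bound.

Let $u$ be the sum of $\rho^T$ over all filters, divided by $m$. Its entries lie in $[0,2A]$ and are at least $e^{-6}A/3$ on noise patches. Let $\mathbf e$ be the indicator of the noise patches. Lemma A.2 gives $\langle Xu,X\mathbf e\rangle\ge cAnd$ and $\|X\mathbf e\|\le\sqrt{2nd}$. Hence $\|Xu\|\ge cA\sqrt{nd}$. Subtracting the initial weights gives the bound on $\bar w$.

By Lemma A.1(b,c) and (4), $\gamma_{j,r,k}$ differs from $\langle M\rho^T,\mu_k\rangle$ by at most $CAnR\sqrt L\le\iota A\sqrt{nd}$. This inner product lies in $[0,Ah_S(k)]$, which proves (7).

For (8), opposite patches contribute at most $R\|o^T\|_\Gamma$ to the inner product. Own patches that are always active have coefficient at least $e^{-6}A$. The initially active own feature patches that later become inactive have $\sum G_{k_ik}=\langle Mv,\mu_k\rangle\le R\|v\|_\Gamma$. Apply Lemma A.4. ∎

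*Proof of Proposition 3.2.* Let $x$ have type $(k,y)$, and put $x^\circ=(y\mu_k,0)$. Then

$$
yf_S(x^\circ)=\frac1m\sum_r\big[\max\{\gamma_{y,r,k},0\}+\min\{\gamma_{-y,r,k},0\}\big].
$$

By (7), (8) and Lemma A.1(d),

$$
c\,h_S(x)-C\sqrt{nd}\le yf_S(x^\circ)/A\le h_S(x)+C\sqrt{nd}. \tag{9}
$$

Also,

$$
|f_S(x)-f_S(x^\circ)|\le\frac1m\sum_{j,r}\big(|\langle w_{j,r},\zeta\rangle|+|\langle w_{j,r},\xi\rangle|\big). \tag{10}
$$

As a function of fresh noise, the right side has mean and Lipschitz constant at most $12A\sqrt{nd}$. By Gaussian concentration, the error on type $(k,y)$ is at most $2\exp(-c\,h_S(k,y)^2/(nd))$. For $h_S(k,y)\le C\sqrt{nd}$ this bound is trivial once $c$ is small. The type has probability $p_k/2$, so the upper bound follows.

For the lower bound, fix $k$ and let $g(\zeta,\xi)=f_S((\tau\zeta,\xi))$. By (7), for either label,

$$
|f_S(x)-g|\le D:=2A\big(h_S(k)+\iota\sqrt{nd}\big).
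$$

If $|g|>D$, one of the two equally likely labels is misclassified. Since $\sigma(t)-\sigma(-t)=t$,

$$
g(\zeta,\xi)-g(-\zeta,-\xi)=\langle\bar w,\tau\zeta+\xi\rangle.
$$

This is a centered Gaussian with variance at least $\|\bar w\|^2$. Let $\bar\Phi$ be the standard Gaussian upper tail. By symmetry, $\mathbb P(|g|>D)\ge\bar\Phi(2D/\|\bar w\|)$. The error on feature $k$ is therefore at least

$$
\frac12\bar\Phi\Big(\frac{C\,h_S(k)}{\sqrt{nd}}+0.1\Big)\ge\frac15\exp\Big(-\frac{C\,h_S(k)^2}{nd}\Big).
$$

The last step uses $\bar\Phi(0.25)>0.4$ for small arguments, and the Gaussian tail lower bound otherwise. ∎

### A.4 Order-dependent Sampling (Querying) Analysis

For the weights of $f_S$ and a sample $x$ with noise $(\zeta,\xi)$, define

$$
\chi_S(x)=\max_{j,r}\frac{\max\{|\langle w_{j,r},\zeta\rangle|,|\langle w_{j,r},\xi\rangle|\}}{\|w_{j,r}\|},
$$

with $\chi_\emptyset=0$ and $0/0=0$. Within a stage of Algorithm 1, let $B_t$ be the set $B$ after $t$ additions, and put $\chi(x)=\max_{t\le s}\chi_{B_t}(x)$.

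**Lemma A.6.** There is an absolute constant $C_1$ such that, with high probability:

(a) Whenever Uncertainty Sampling, Diversity Sampling or Step 2 of Algorithm 1 uses a network $f_S$ to choose the next label, every unlabeled candidate has $\chi_S(x)\le C_1\sqrt L$.

(b) In every stage, every set $V'\subseteq\mathcal Q$ of size $s$ has $\sum_{x\in V'}\chi(x)^2\le C_1^2sL/100$. In particular, fewer than $s/100$ samples of $\mathcal Q$ are *exceptional*, meaning $\chi(x)>C_1\sqrt L$.

*Proof.* (a) Fix a candidate $x$ outside the initial set. Run the algorithm with $x$ deleted, keeping all parameters and other randomness unchanged. The at most $n$ selecting networks of this run are independent of the noise of $x$. The bound therefore fails for one of them with probability at most $8mn\,e^{-C_1^2L/2}$. The actual run uses the same networks up to and including the one that selects $x$. Take a union bound over $x$.

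(b) Fix a sequence of $s$ indices in $\mathcal C$ and a set $V'$. Given $\mathcal C$ and the initialization, the variables $\chi(x)$ for $x\in V'$ are independent. Each is a maximum of at most $4ms$ absolute values of standard Gaussians, so $\mathbb Ee^{\chi(x)^2/4}\le6ms$. By Markov's inequality, the bound fails with probability at most $(6ms)^se^{-C_1^2sL/400}$. Take a union bound over the at most $N^{2s}$ choices. ∎

**Lemma A.7.** Let $|S|\le b\le\tilde n$. If $|f_S(x)|\le|f_S(x')|$, then

$$
h_S(x)\le C\Big(h_S(x')+\big(1+\chi_S(x)+\chi_S(x')\big)\sqrt{bd}\Big). \tag{11}
$$

If instead $S\neq\emptyset$, $\|Z(x)-\bar Z\|\ge\|Z(x')-\bar Z\|$ and $\chi_S(x),\chi_S(x')\le C_1\sqrt L$, then $h_S(x)\le C(h_S(x')+\sqrt{bdL})$.

*Proof.* The first claim is trivial for $S=\emptyset$. Otherwise it follows from (9), (10) and Lemma A.5.

For the second, put $\theta=\sqrt{bdL}$ and

$$
\psi(x)=\frac{\|\bar Z\|^2-\|Z(x)-\bar Z\|^2}{m}=\frac1m\sum_r\big(2\bar Z_rZ_r(x)-Z_r(x)^2\big).
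$$

The hypothesis says $\psi(x)\le\psi(x')$. It suffices to show, for both samples, that

$$
c\,h_S(x)-C\theta\le\frac{\psi(x)}{A^2d}\le C\big(h_S(x)+\theta\big). \tag{12}
$$

On training samples, Lemmas A.2 and A.3 give $0\le Z_r(x_i)\le CAd$, and $Z_r(x_i)\ge cAd$ for $r\in I(x_i^2)$. For $x$ of type $(k,y)$, (7) and the noise bound give $|Z_r(x)-\gamma_{y,r,k}|\le CA\theta$. The upper bound in (12) now follows from (8).

By the lower bound in (8) and Lemma A.1(d),

$$
\frac1{mA^2d}\sum_r\bar Z_rZ_r(x)\ \ge\ \frac c{|S|}\sum_{i\in S}\ \sum_{i'\in S:\,y_{i'}=y}G_{k_{i'}k}\frac{|I(x_i^2)\cap I(x_{i'}^1)|}m-C\theta\ \ge\ c\,h_S(x)-C\theta.
$$

Finally, $h_S(x)+\theta\le b\sqrt d+\theta\le\iota d$. Hence $Z_r(x)^2\le\iota A^2d\,(h_S(x)+\theta)$, and this term can be absorbed. ∎

We turn to Reciprocal Sampling. All weights are at most 1. As long as the total weight is at least 12, the halved prefix carries between $1/4$ and $1/3$ of it. Each stage thus multiplies the total by a factor in $[5/6,7/8]$. By the choice of $J$,

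$$
\text{the total weight is always at least }N^{0.4},\text{ and finally at most }N^{0.6}. \tag{13}
$$

The probability that some stage draws a probe twice is at most $n^2N^{-0.4}\le\delta/C_0$. So we may assume $|V|=s$ in every stage.

Let $\omega$ be the normalized weights at the start of a stage, and let $\mathbb P_V$ be the uniform distribution on $V$. We use the standard margin bound (Bartlett and Mendelson, 2002; Mohri et al., 2018, Chapter 5). For a class with Rademacher complexity $\mathfrak R_s$ and any $\lambda>0$, with probability at least $1-\delta'$, every $F$ in the class satisfies

$$
\mathbb P_V(F\ge0)\le\omega(F>-\lambda)+2\mathfrak R_s/\lambda+\sqrt{\log(1/\delta')/(2s)}.
$$

Apply it, conditionally on the pool and the earlier stages, to the functions of the type

$$
F(k,y)=\langle u_y,\mu_k\rangle-b,\qquad \|u_{\pm1}\|\le R,\quad |b|\le\sqrt d.
$$

This class has $\mathfrak R_s\le3\sqrt{d/s}$. Take $\lambda=240\sqrt{d/s}$ and $\delta'=e^{-2L}$. If $s\ge1600L$, then with high probability, in every stage and for every such $F$,

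$$
\mathbb P_V(F\ge0)\le\omega(F>-\lambda)+1/20. \tag{14}
$$

Given a probability vector $q$ and $0<\kappa\le\sqrt d$, call feature $k$ *bad* if $(Gq)_k<\kappa$. None of the events above depends on $q$ or $\kappa$.

**Lemma A.8.** Suppose $s\kappa^2\ge C_2dL$ for a sufficiently large absolute constant $C_2$. Consider a stage in which bad features have $\omega$-mass at most $1/20$. Every nonexceptional sample whose weight is halved in this stage has $h_B(x)\ge cs\kappa$.

*Proof.* Put $\theta=\sqrt{sdL}$. By taking $C_2$ large, we make $\theta/(s\kappa)$ and $\lambda/\kappa$ as small as needed. Also $s\ge C_2L$, so (14) applies. Let $U_t$ and $x_t$ be the probe subset and the query at step $t$.

*Step 1: each query helps its probes.* Apply (14) to $F=\kappa/2-(Gq)_k$. At most $s/10$ probes have $(Gq)_k\le\kappa/2$. Writing $k(x)$ for the feature of $x$, we get

$$
\sum_{k,y}\frac{q_k}2h_{U_t}(k,y)=\frac12\sum_{x\in U_t}(Gq)_{k(x)}\ge\frac{s\kappa}{11}.
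$$

Some type therefore has $h_{U_t}\ge s\kappa/11$. By Lemma A.1(e), it has an unlabeled representative in $\mathcal C$. Since $x_t$ maximizes $|f_{U_t}|$, Lemma A.6(a), (11) and (3) give

$$
\sum_{x\in U_t}h_{\{x_t\}}(x)=h_{U_t}(x_t)\ge c_1s\kappa \tag{15}
$$

for an absolute constant $c_1>0$.

*Step 2: many probes become covered.* Let $H=c_2s\kappa$ for a small absolute constant $c_2$. We claim that at least $0.45s$ probes end the stage with $h_B\ge H$.

Suppose not. Then at each step $t$, some nonexceptional probe $x'\notin U_t$ has $h_{B_{t-1}}(x')\le h_B(x')<H$. By (11), every $x\in U_t$ satisfies

$$
h_{B_{t-1}}(x)\le C\big(H+\theta+\chi(x)\sqrt{sd}\big).
$$

For each probe $x$, apply this at the last step with $x\in U_t$. The total coverage that $x$ receives at steps with $x\in U_t$ is at most the right side plus $\sqrt d$. Sum over probes, using (15), Lemma A.6(b) and Cauchy–Schwarz:

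$$
c_1s^2\kappa\le Cs(H+\theta).
$$

This is false when $c_2$ is small and $C_2$ is large, which proves the claim.

*Step 3: the halved samples are covered.* Apply (14) to $F=(h_B-H)/s$. Since $s\lambda\le H/2$, we get $\omega(h_B\ge H/2)\ge0.4$. The halved prefix has mass at most $1/3$. By (13), the exceptional samples have mass at most $0.01$.

So some nonexceptional $x'$ outside the prefix has $h_B(x')\ge H/2$. Every $x$ in the prefix has $|f_B(x')|\le|f_B(x)|$. If $x$ is nonexceptional, (11) gives $H/2\le C(h_B(x)+\theta)$, and the lemma follows. ∎

### A.5 Label Complexity-based Test Error Analysis

**Proposition A.9.** Let $q$ be any probability vector, and let $0<\kappa\le\sqrt d$ satisfy $n\kappa^2\ge CdL^2$. Let $\epsilon$ be the total probability of the bad features. Reciprocal Sampling satisfies

$$
\operatorname{err}(S)\le320\epsilon+2\exp\Big(-\frac{cn\kappa^2}{dL^2}\Big).
$$

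If $\epsilon=0$, it satisfies $\operatorname{err}(S)\le2\exp(-cn\kappa^2/d)$.

*Proof.* We have $s\ge cn/L$, so the size hypothesis of Lemma A.8 holds. At most $n$ samples are exceptional in some stage. Call the other samples of $\mathcal Q$ *regular*. By Lemma A.1(e), type $(k,y)$ has at least $p_k|\mathcal Q|/8\ge N^{0.8}$ regular samples. Bad features account for at most $2\epsilon|\mathcal Q|$ samples.

Call a stage *valid* if it starts with total weight at least $40\epsilon|\mathcal Q|$. Lemma A.8 applies to every valid stage.

Suppose all stages are valid, as happens when $\epsilon=0$. By (13), each type has a regular sample of final weight at most $N^{-0.2}$. This sample was halved at least $cJ$ times. The sets $B$ of different stages are disjoint, so every type has $h_S\ge cJs\kappa\ge cn\kappa$. Proposition 3.2 gives $\operatorname{err}(S)\le2\exp(-cn\kappa^2/d)$.

Otherwise, consider the start of the first invalid stage. If a type has $h_S(k,y)<cs\kappa$, with $c$ from Lemma A.8, all its regular samples still have weight 1 at that time. The total weight is below $40\epsilon|\mathcal Q|$, so the sum of $p_k$ over such types is at most $320\epsilon$. In Proposition 3.2, the remaining types contribute at most $2\exp(-cs^2\kappa^2/(nd))$. ∎

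*Proof of Theorem 3.3.* We use Proposition 3.2 and the bound $p_{\min}/5\ge e^{-L}$ throughout.

**Best subset and Reciprocal Sampling.** If $q$ is the vector of feature frequencies in $S$, then $h_S(k)=|S|(Gq)_k$. Some feature thus has $h_S(k)\le|S|\kappa_\star$. For every $n\le\tilde n$, it follows that

$$
\operatorname{OPT}(n)\ge\exp(-L-Cn\kappa_\star^2/d). \tag{16}
$$

The upper bound is Proposition A.9 with $\kappa=\kappa_\star$ and a maximizing $q$.

**Random Sampling.** By Hoeffding's inequality, with high probability all types satisfy

$$
|h_S(k,y)-n(Gp)_k/2|\le C\sqrt{ndL}.
$$

Both bounds follow.

**Uncertainty and Diversity Sampling.** Let $S_t$ be the labeled set of size $t$, and let $S=S_n$. Put $\theta=\sqrt{ndL}$ and $H=\min_{k,y}h_S(k,y)$. Every type always has an unlabeled representative, and coverage only increases. By Lemmas A.6(a) and A.7, every query satisfies

$$
h_{S_t}(x_{t+1})\le C(H+\theta).
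$$

Let $u_y$ be the sum of the features of the labeled samples with label $y$. A query increases $\|u_1\|^2+\|u_{-1}\|^2$ by at most $2h_{S_t}(x_{t+1})+\sqrt d$. The initial value is at most $n_0^2\sqrt d\le n\theta$. So the final sum $u=u_1+u_{-1}$ satisfies

$$
n^2\kappa_{\rm perp}\le\|u\|^2\le Cn(H+\theta), \tag{17}
$$

where the left inequality holds because $u/n$ is a convex combination of features. If $\beta\ge CL$, then (17) gives $H\ge cn\kappa_{\rm perp}$. This proves part 2.

Let $\mu^\circ$ be the point of smallest norm in the convex hull of the features, so that $\|\mu^\circ\|^2=\kappa_{\rm perp}$. Put $H'=\min_kh_S(k)=\min_k\langle u,\mu_k\rangle$. Then

$$
H\le H'\le\langle u,\mu^\circ\rangle\le\|u\|\sqrt{\kappa_{\rm perp}}.
$$

By (17), $H'^2\le Cn\kappa_{\rm perp}(H'+\theta)$. Solving this inequality gives $H'^2/(nd)\le C(\beta+\sqrt{\beta L})$. Hence

$$
\operatorname{err}(S)\ge\frac{p_{\min}}5\exp\big(-C(\beta+\sqrt{\beta L})\big),
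$$

which proves parts 1 and 3. ∎

*Proof of Theorem 3.4.* Put $\varepsilon_\star=\operatorname{OPT}(n')$, and let $q$ be the vector of feature frequencies in an optimal subset. By Proposition 3.2,

$$
\varepsilon_\star\ge\frac15\sum_kp_k\exp\big(-Cn'(Gq)_k^2/d\big).
$$

Suppose first that $\varepsilon_\star\ge e^{-2L}$. Take $\kappa=\sqrt{d/n'}$. The display shows that the bad features have total probability at most $C\varepsilon_\star$. Since $n\kappa^2/d=n/n'\ge CL^3$, Proposition A.9 gives

$$
\operatorname{err}(S)\le C\varepsilon_\star+2e^{-2L}\le C\varepsilon_\star.
$$

Suppose instead that $\varepsilon_\star<e^{-2L}$. Then (16) gives $n'\kappa_\star^2/d\ge c\log(1/\varepsilon_\star)$. If the constant in the hypothesis on $n'$ is large enough, then $n\kappa_\star^2/d\ge CL^3\log(1/\varepsilon_\star)$. Proposition A.9 with $\kappa=\kappa_\star$ and a maximizing $q$ gives $\operatorname{err}(S)\le2\varepsilon_\star$. ∎

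*Proof of Corollary 3.5.* The label bounds follow from parts 1 and 2 of Theorem 3.3.

Minimality of $\mu^\circ$ gives $\langle\mu^\circ,\mu_k\rangle\ge\|\mu^\circ\|^2$ for all $k$, so $\kappa_\star\ge\kappa_{\rm perp}$. For any convex combination $u$ of the features,

$$
\min_k\langle u,\mu_k\rangle\le\langle u,\mu^\circ\rangle\le R\sqrt{\kappa_{\rm perp}}.
$$

Thus $\kappa_\star^2\le\sqrt d\,\kappa_{\rm perp}$. These two inequalities are (2). ∎
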